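# Optimal quadrature at unknown frequencies for oscillatory Fredholm integral operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an oscillatory Fredholm integral equation is solved with a neural network, the operator with kernel $e^{i\kappa|s-t|}$ must be applied to functions whose frequencies are not known in advance. Jiang and Xu modelled such functions as sums of $C^m$ amplitudes times exponentials of frequency at most $(1+\Gamma)\kappa$. We ask how accurate a quadrature rule with $\gamma\kappa$ nodes can be on this class. For $\Gamma\ge 2/3$ the minimal error has exact order $\kappa^{-1/2}$, $\kappa^{-1}$ or $\kappa^{-m}$, with transitions at $\pi\gamma=\Gamma+2$ and $\pi\gamma=2\Gamma+2$. For $\Gamma<2/3$ the same holds for bounded weights, but with unrestricted weights the first transition moves to $\pi\gamma=2\sqrt{\Gamma(\Gamma+2)}$. The main tool is an inequality of Turán type for exponential sums, with a sharp condition on the number of terms.

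**Keywords:** oscillatory Fredholm integral equation · optimal quadrature · exponential sum

## 1 Introduction

This paper aims to determine how accurately the operator

$$(\mathcal K\chi)(s):=\int_I e^{i\kappa|s-t|}\chi(t)\,dt,\qquad s\in I:=[-1,1],$$

can be evaluated from samples of a function $\chi$ whose frequencies are unknown. The question comes from the neural network method of Jiang and Xu [1] for the equation $y-\lambda\mathcal Ky=f$. Their error bounds, and those of the sequel [2], consist of a training loss and a quadrature error.

For suitable $f$, the exact solution oscillates at the known frequencies $0,\pm\kappa$ [3], but the networks produced during training need not. For this reason [1] introduced the *perturbation class* of functions

$$\chi(t)=\sum_{j=1}^r w_j(t)e^{i\alpha_j\kappa t},\qquad |\alpha_j|\le1+\Gamma,\quad \|w_j\|_{C^m}\le\tau, \tag{1.1}$$

with unknown real $\alpha_j$. For the trapezoidal rule with $\lceil\gamma\kappa\rceil$ panels and $\gamma\ge\Gamma+3$, Proposition 4.2 of [1] bounds the error on this class by

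$$\frac{44r\tau}{5\gamma\kappa}+\frac{27r\tau}{5}\Big(\frac{\Gamma+3}{\gamma}\Big)^m .$$

This bound does not tend to zero as $\kappa\to\infty$.

We study the error $E_\kappa(\gamma)$ of the best rule with at most $\gamma\kappa$ nodes, normalized by $r\tau=1$. With

$$a:=(\Gamma+2)/\pi,\qquad b:=\Gamma/\pi, \tag{1.2}$$

Theorem 5.4 gives the following orders.

| Range of $\gamma$ | Order of $E_\kappa(\gamma)$ |
|---|---|
| $0<\gamma<\min\{a,2\sqrt{ab}\}$ | $\kappa^{-1/2}$ |
| $2\sqrt{ab}<\gamma<a$ (empty if $\Gamma\ge2/3$) | below $\kappa^{-1/2}$ by a power of $\kappa$, and $\kappa^{-1}$ for large $m$ |
| $a<\gamma<a+b$ | $\kappa^{-1}$ |
| $\gamma>a+b$ | $\kappa^{-m}$ |

The experiments in [1] use $\Gamma=2$ and $\gamma=6$. For this $\Gamma$ the transitions lie at $4/\pi\approx1.27$ and $6/\pi\approx1.91$. The error tends to zero for every $\gamma>0$.

Novak, Ullrich and Woźniakowski [4] determined the complexity of oscillatory integration when the frequency is known. Beylkin and Monzón [5] constructed accurate rules for a whole band of exponentials and a fixed weight. The density $a+b$ is the Nyquist density of (1.1), and the last row of the table follows by standard approximation arguments. Square-root lower bounds are classical for power sums with positive coefficients; see [6]. To our knowledge, minimal errors for (1.1) have not been studied. The main difficulty is that the kernel makes the frequency band asymmetric, while the weights may be complex and large.

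This leads us to ask when every sum $g$ of at most $\gamma N$ exponentials with real frequencies satisfies

$$|g(0)|^2\le C\sum_{-bN\le k\le aN,\ k\ne0}|g(k)|^2 \tag{1.3}$$

with $C$ independent of $N$ and of the frequencies. Turán's first main theorem [7] applies for $\gamma<a$, but its constant is exponential in $N$. Pointwise bounds of a related kind appear in [8, 9], and extrapolation bounds in [10]. The closest result that we know is Ostrovskii's reproducing filter [11, Proposition 2.1], which yields (1.3) for $\gamma<b$. We prove that the exact threshold is $\min\{a,2\sqrt{ab}\}$.

The number $2\sqrt{ab}$ is known from the saturated region of discrete Chebyshev polynomials, found by Rakhmanov [12], and our examples use those polynomials. The new point is that no choice of frequencies lowers the threshold further. The proof borrows from Eremenko and Sodin [13] the idea of passing from meromorphic functions to limits of their rescaled logarithms.

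The paper has six sections. Section 2 formulates the problem, and Section 3 settles (1.3). Section 4 constructs the rules. Section 5 proves the lower bounds and the main theorem, and Section 6 lists what remains open.

## 2 Quadrature Rules for the Perturbation Class

In this section, we define the admissible rules and their errors.

Fix an integer $m\ge1$ and $\Gamma\ge0$. Write $\|w\|_{C^m}:=\max_{0\le l\le m}\|w^{(l)}\|_\infty$ and

$$\mathcal A_\kappa:=\{we^{i\xi\,\cdot}:\ w\in C^m(I),\ \|w\|_{C^m}\le1,\ \xi\in\mathbb R,\ |\xi|\le(1+\Gamma)\kappa\}.$$

A *rule* with $p$ nodes $t_j\in I$ is a map

$$(\mathcal Q\chi)(s):=\sum_{j=1}^pc_j(s)\chi(t_j),$$

where the $c_j:I\to\mathbb C$ are arbitrary. The nodes are common to all $s$, so a network is evaluated only $p$ times. Nodes and weights may depend on $\kappa$, $\Gamma$ and $m$. We set

$$\operatorname{err}(\mathcal Q):=\sup_{\chi\in\mathcal A_\kappa}\sup_{s\in I}|(\mathcal K\chi-\mathcal Q\chi)(s)|,\qquad W(\mathcal Q):=\sup_{s\in I}\sum_{j=1}^p|c_j(s)|,$$

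and

$$E_\kappa(\gamma):=\inf\{\operatorname{err}(\mathcal Q):\ p\le\gamma\kappa\}.$$

By linearity, the worst-case error of $\mathcal Q$ on (1.1) is exactly $r\tau\operatorname{err}(\mathcal Q)$. A family of rules has *bounded weights* if $W(\mathcal Q)$ stays bounded as $\kappa\to\infty$.

In Sections 4 and 5, $\kappa$ is sufficiently large. The positive constants $c,C$ are independent of $\kappa$, but may depend on $m,\Gamma,\gamma$ and on fixed auxiliary parameters.

## 3 An Inequality for Exponential Sums

In this section, we find the threshold for (1.3). Here $a\ge b>0$ are arbitrary.

An *exponential sum of length $p$* is a sequence

$$g(k)=\sum_{j=1}^pc_je^{-ik\theta_j},\qquad k\in\mathbb Z,\quad c_j\in\mathbb C,\quad\theta_j\in\mathbb R.$$

We put $\Lambda(g):=\sum_j|c_j|$ and write $\mathbf 1_0$ for the indicator of $\{0\}$. We begin with the examples.

**Lemma 3.1.** *Let $a>b>0$ and $\gamma>2\sqrt{ab}$. There are $\nu_1,\nu_2>0$ such that, for all large real $N$, some exponential sum $g$ of length at most $\gamma N$ satisfies*

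$$g(0)=1,\qquad \Lambda(g)\le e^{\nu_2N},\qquad |g(k)|\le e^{-\nu_1N}\quad(-bN\le k\le aN,\ k\ne0).$$

*Proof.* Choose $\epsilon\in(0,b)$ and $\gamma'$ with

$$2\sqrt{(a+\epsilon)(b+\epsilon)}<\gamma'<\min\{\gamma,a+b\}.$$

Put $A:=\lfloor aN\rfloor$, $B:=\lfloor bN\rfloor$, $n:=\lceil\gamma'N\rceil$ and $r:=\lfloor\epsilon N\rfloor$. On $\ell^2(\{-B,\dots,A\})$ define

$$(Jf)(k):=\beta_k\big(f(k)-f(k+1)\big)+\beta_{k-1}\big(f(k)-f(k-1)\big),\qquad\beta_k:=(A-k)(B+k+1).$$

Since $\beta_A=\beta_{-B-1}=0$, this operator is well defined and symmetric. It maps $k^j$ to $j(j+1)k^j$ plus terms of lower degree. Hence the orthogonal polynomial of degree $j$ is an eigenvector with eigenvalue $j(j+1)$.

The vector $J^j\mathbf 1_0$ is supported in $|k|\le j$. For $f$ supported in $|k|<r$ we have $\|Jf\|_2\le4(a+\epsilon)(b+\epsilon)N^2\|f\|_2$. Therefore the orthogonal projection $P$ of $\mathbf 1_0$ onto the polynomials of degree less than $n$ satisfies

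$$\|\mathbf 1_0-P\|_2\le n^{-2r}\|J^r\mathbf 1_0\|_2\le e^{-cN}.$$

It remains to replace $P$ by an exponential sum. Since $|P|\le1$ on the grid, Lagrange interpolation at $n$ consecutive grid points gives

$$|P(z)|\le(2|z|+2aN)^{n-1}/(n-1)!,\qquad z\in\mathbb C.$$

For $0<h<1/(4a)$, the function $\zeta\mapsto P\big(iNh^{-1}\log(1+\zeta)\big)$ is thus bounded by $(C/h)^n$ on $|\zeta|\le1/2$, with $C$ independent of $h$ and $N$. Let $P_1$ be its Taylor polynomial of degree less than $n':=\lfloor\gamma N\rfloor$, and put $g_1(k):=P_1(e^{-ihk/N}-1)$. This is an exponential sum of length $n'$. Cauchy's estimates give

$$\Lambda(g_1)\le4^{n'}(C/h)^n,\qquad |g_1(k)-P(k)|\le2(C/h)^n(2ah)^{n'}\quad(|k|\le aN).$$

As $\gamma>\gamma'$, a small fixed $h$ makes the last bound at most $e^{-N}$ for large $N$. Take $g:=g_1/g_1(0)$. ∎

We now prepare the lower bound. Until the end of Lemma 3.3 we assume

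$$a\ge4b>0,\qquad 0<\gamma<2\sqrt{ab}. \tag{3.1}$$

Let $g$ have length $p\le\gamma N$. Write $z=x+iy$ and $\zeta=e^{iz}$, and define

$$R(z):=\sum_{j=1}^p\frac{c_j}{1-e^{i(z-\theta_j)}},\qquad\omega(z):=\prod_{j=1}^p(1-e^{i(z-\theta_j)}).$$

Then $R=\sum_{k\ge0}g(k)\zeta^k$ for $y>0$, and $R=-\sum_{k<0}g(k)\zeta^k$ for $y<0$. Put

$$G_+:=\sum_{0\le k\le aN}(g(k)-\mathbf 1_0(k))\zeta^k,\qquad G_-:=-\sum_{-bN\le k<0}g(k)\zeta^k,$$

and $R_+:=R-1-G_+$, $R_-:=R-G_-$.

By the Fejér–Riesz theorem there is a polynomial $\Theta$ in $\zeta$, of degree $d\le p+aN$ and without zeros in $|\zeta|<1$, such that

$$|\Theta|^2=|\omega|^2(1+|R_+|^2+|R_-|^2)\qquad\text{for }y=0. \tag{3.2}$$

Let $U:=\log|\Theta/\omega|$. The three functions $\omega/\Theta$, $R_+\omega/\Theta$ and $\overline{R_-(\bar z)}\,\omega/\Theta$ are rational in $\zeta$, analytic in the unit disc, and bounded by $1$ on the circle. The last two vanish at $\zeta=0$ to orders exceeding $aN$ and $bN$, respectively. The maximum principle gives

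$$U(z)\ge0,\qquad|R_+(z)|\le e^{U(z)-aNy},\qquad|R_-(\bar z)|\le e^{U(z)-bNy}\qquad(y>0). \tag{3.3}$$

For $f\in\{\omega,\Theta\}$, with zeros $\zeta_j$ in the variable $\zeta$, let

$$H_f:=\frac1N\Big(\deg f+\frac{2i}{f}\frac{df}{dz}\Big)=\frac1N\sum_j\frac{\zeta_j+\zeta}{\zeta_j-\zeta}.$$

Both functions have nonnegative real part for $y>0$. The function $L:=\log|e^{-ipz/2}\omega|$ satisfies $L(\bar z)=L(z)$. Differentiation gives

$$H_\omega=\frac2N(L_y+iL_x),\qquad\Psi:=a+b-\frac2N(U_y+iU_x)=a+b+\frac{d-p}N+H_\omega-H_\Theta. \tag{3.4}$$

Finally, define

$$\Phi(w):=\begin{cases}\big|\operatorname{Re}\sqrt{w^2-(a-b)^2}\big|,&\operatorname{Re}w>0,\\0,&\operatorname{Re}w\le0.\end{cases}$$

This function is continuous, nonnegative, and harmonic where it is positive. Hence it is subharmonic. The identity $2(\operatorname{Re}\sqrt v)^2=|v|+\operatorname{Re}v$ and the triangle inequality yield

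$$\Phi(w)\le\max\{\operatorname{Re}w,0\}. \tag{3.5}$$

The next two lemmas concern a hypothetical sequence of pairs $(N,g)$ with

$$p\le\gamma N,\qquad\sum_{-bN\le k\le aN}|g(k)-\mathbf 1_0(k)|^2\le\eta^2,\qquad0<\eta\to0. \tag{3.6}$$

We suppress the index of the sequence and pass to subsequences freely. The first lemma finds a place where the local density $\rho$ of the $\theta_j$ is small. The second shows that it cannot be so small.

**Lemma 3.2.** *Under (3.1) and (3.6), there are maps $Z(z)=x_*+Sz/N$, with $x_*$ real and $S\to\infty$, such that*

$$|G_\pm\circ Z|\le e^{-S^3/2}\qquad\text{on }|z|\le3, \tag{3.7}$$

*and, locally uniformly for $y>0$,*

$$H_\omega\circ Z\to\rho+i\rho',\qquad\Psi\circ Z\to w_*:=a+b-2(q+iq'). \tag{3.8}$$

*Here $\rho,\rho',q,q'$ are real constants, and $0\le\rho<\Phi(w_*)$.*

*Proof.* The function $F:=\Phi(\Psi)-\operatorname{Re}H_\omega$ is subharmonic in $|\zeta|<1$. By (3.4) and (3.5), $F\le2a+b$. At $\zeta=0$ we have $\Psi=a+b$, so there

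$$F=2\sqrt{ab}-p/N\ge2\sqrt{ab}-\gamma=:2\sigma>0.$$

Put $T:=(\log(1/\eta))^{1/3}$ and $h:=T/N$, and choose $x$ uniformly at random in $[0,2\pi)$. We make three observations.

1. The mean of $F(x+ih)$ is at least $2\sigma$. Hence $F(x+ih)\ge\sigma$ with probability at least $\sigma/(2a+b)$.

2. Since $|H_f|^{1/2}\le\sqrt2\operatorname{Re}H_f^{1/2}$, the mean of $|H_f(x+ih)|^{1/2}$ is at most $(2\deg f/N)^{1/2}\le2\sqrt a$. So both values $H_f(x+ih)$ are bounded by a fixed constant, except with probability at most $\sigma/(4a+2b)$.

3. By the area sub-mean inequality for $|G_\pm|^2$ and Parseval's identity, the mean of $\sup_{|z-x|\le Th}|G_\pm(z)|^2$ is at most $(16/\pi)e^{4aT^2}\eta^2$. Thus this supremum exceeds $\eta=e^{-T^3}$ with probability tending to zero.

Fix $x$ for which all three favourable events occur. The functions $z\mapsto H_f(x+hz)$ have nonnegative real part in the upper half-plane and are bounded at $z=i$. We may therefore assume that they converge locally uniformly there, and that $(d-p)/N$ converges. The limit $F_\infty$ of $F(x+hz)$ is subharmonic and bounded above, and $F_\infty(i)\ge\sigma$.

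By Fatou's theorem, the two limiting analytic functions have finite nontangential limits at almost every real point. Hence so does $F_\infty$. If the boundary values of $F_\infty$ were nonpositive almost everywhere, the sub-mean inequality, transferred to the disc, and Fatou's lemma would give $F_\infty(i)\le0$. So there is $x_0\in\mathbb R$ at which both analytic functions have finite nontangential limits and $F_\infty$ has a positive one.

Let $r\to0$ so slowly that $S:=rT\to\infty$ and the functions $H_f(x+h(x_0+rz))$ converge locally uniformly to these nontangential limits. Then $Z(z):=x+h(x_0+rz)$ has all the required properties. ∎

**Lemma 3.3.** *Under (3.1), conditions (3.7) and (3.8) with $S\to\infty$ imply $\rho\ge\Phi(w_*)$.*

*Proof.* On the square $\Omega:=\{|x|,|y|<2\}$ define $\tilde R:=R\circ Z$ and

$$u(z):=\frac{U(Z(x+i|y|))}S,\qquad\ell(z):=\frac{L(Z(z))-L(Z(i))}S+\frac{\rho-\rho'x}2 .$$

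By (3.4) and (3.8), locally uniformly for $y\ne0$,

$$\ell\to\rho|y|/2,\qquad u-u(i)\to q(|y|-1)+q'x. \tag{3.9}$$

The functions $H=H_f\circ Z$ are bounded at $i$. Their Herglotz representations give, uniformly along the sequence,

$$|H(x+iy)|\le\frac Cy,\qquad\int_{-1}^1\operatorname{Re}H(t+iy)\,dt\le C\qquad(|x|<2,\ 0<y<2). \tag{3.10}$$

Integrating the first bound shows that $|\ell|+|u-u(i)|\le C(1+|\log|y||)$ in $\Omega$. By (3.3) and (3.7), we have $u\ge0$ and

$$|\tilde R-1|\le e^{S(u-ay)}+e^{-S^3/2}\quad(y>0),\qquad|\tilde R|\le e^{S(u-b|y|)}+e^{-S^3/2}\quad(y<0). \tag{3.11}$$

We will use the following principle twice.

**(P)** Let $v$ be a sequence of subharmonic functions in $\Omega$ with $v\le C(1+|\log|y||)$. Suppose that $\limsup v\le\lambda_\pm|y|$ for $\pm y>0$ in a neighbourhood of $0$, and that $\liminf v(z)\ge0$ along some points $z\to0$. Then $\lambda_++\lambda_-\ge0$.

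To prove (P), apply the sub-mean inequality on discs of a small fixed radius centred at those points, and use Fatou's lemma with the integrable majorant.

We may assume that $u(i)-q$ has a limit $u_*$, possibly $+\infty$. By (3.9) and $u\ge0$, we have $u_*\ge0$.

*Case 1: $u_*=0$.* Then $u\to q|y|+q'x$, and $u\ge0$ forces $q'=0$ and $q\ge0$. If $q\ge b$, then $\Phi(w_*)=0\le\rho$.

Suppose that $q<b$. The function

$$v:=S^{-1}\log|\tilde R-1|+\ell$$

is subharmonic because $\omega(R-1)$ is entire. It has the majorant required in (P), since $v\le u+\ell+S^{-1}\log3$.

For $y<0$, (3.11) gives $\tilde R\to0$, so $v\to\rho|y|/2$. In particular, $v(z)\to0$ along points approaching $0$ slowly from below. For $y>0$, (3.11) gives $\limsup v\le(\rho/2+q-a)y$. Thus (P) yields $\rho\ge a-q$. Since $a-q\ge4(b-q)$,

$$\rho\ge2\sqrt{(a-q)(b-q)}=\Phi(w_*).$$

*Case 2: $u_*>0$.* Define

$$V:=u+\ell-u(i)+q-q'x,\qquad v:=S^{-1}\log(1+|\tilde R|)+\ell-u(i)+q-q'x.$$

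Then $V\to(\rho/2+q)|y|$ for $y\ne0$. The function $v$ is subharmonic because $\log(|\omega|+|\omega R|)$ is. By (3.11),

$$v\le V+\max\{-u,-a|y|\}+S^{-1}\log4\qquad(y>0),$$

and the same holds for $y<0$ with $b$ in place of $a$. This gives the majorant in (P). Since $\lim u>a|y|$ near $0$, it also gives the upper limits in (P), with

$$\lambda_+=\rho/2+q-a,\qquad\lambda_-=\rho/2+q-b.$$

It remains to find the points $z$. On $[-1,1]$, away from the zeros of $\omega\circ Z$, (3.2) and (3.7) give $e^{Su}\le4(1+|\tilde R|)$. Hence $v\ge V-S^{-1}\log4$ there. By (3.4) and (3.10), $\int_{-1}^1|V_y(x+iy)|\,dx\le C$ for $0<y<1$, and so

$$\int_{-1}^1|V(x)|\,dx\le Cy+\int_{-1}^1|V(x+iy)|\,dx.$$

Passing to the limit and then letting $y\downarrow0$ shows that $V\to0$ in $L^1(-1,1)$. Therefore $\liminf v(z)\ge0$ along suitable real points $z\to0$.

Now (P) gives $\rho\ge a+b-2q=\operatorname{Re}w_*$. Together with $\rho\ge0$ and (3.5), this proves the claim. ∎

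Combining the three lemmas gives the threshold.

**Theorem 3.4.** *Let $a\ge b>0$. If $0<\gamma<\min\{a,2\sqrt{ab}\}$, there is $\eta_0=\eta_0(a,b,\gamma)>0$ such that*

$$\sum_{-bN\le k\le aN}|g(k)-\mathbf 1_0(k)|^2\ge\eta_0^2$$

*for all $N>0$ and all exponential sums $g$ of length at most $\gamma N$. In particular, (1.3) holds with $C=\eta_0^{-2}$. If $\gamma>\min\{a,2\sqrt{ab}\}$, then (1.3) fails for every $C$.*

*Proof.* For the first assertion, replace $b$ by $\min\{b,a/4\}$. This only removes terms from the sum, and it makes (3.1) hold. If no $\eta_0$ existed, there would be a sequence (3.6), for which Lemmas 3.2 and 3.3 contradict each other. Applying the result to $g/g(0)$ gives (1.3).

If $\gamma>a$, take $p:=\lfloor aN\rfloor+1$ and $g(k):=p^{-1}\sum_{j=1}^pe^{-2\pi ijk/p}$ with $N$ large. This sum equals $\mathbf 1_0$ on $[-bN,aN]$. If $2\sqrt{ab}<\gamma\le a$, use Lemma 3.1. ∎

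## 4 Construction of Quadrature Rules

In this section, we prove the upper bounds. From now on $a$ and $b$ are given by (1.2).

For $\delta\in(0,1/4)$, fix $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[-1+\delta,1-\delta]$. Put $D:=24(1+\Gamma)$. We use the bound $\|\mathcal Kf\|_\infty\le\|f\|_1$ throughout. The first lemma treats the ends of the interval.

**Lemma 4.1.** *There is a linear map $\mathcal P:C(I)\to L^1(I)$, of norm at most $1$ and using at most $D\delta\kappa+4$ function values, such that*

$$\|(1-\psi)\chi-\mathcal P\chi\|_1\le C\kappa^{-m},\qquad\chi\in\mathcal A_\kappa.$$

*Proof.* Let $n:=\lceil6(1+\Gamma)\delta\kappa\rceil$ and $\chi=we^{i\xi\cdot}$. On either end interval $J$ of length $\delta$, a Taylor polynomial of degree less than $n$ approximates $e^{i\xi t}$ within $(|\xi|\delta)^n/n!\le2^{-n}$. By Jackson's theorem, a polynomial of degree $n$ approximates $w$ within $Cn^{-m}$. So $\chi$ is uniformly within $C\kappa^{-m}$ of a polynomial of degree less than $2n$.

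Let $\Pi$ be interpolation at the $2n$ Gauss–Legendre points of $J$. As in Erdős and Turán [14], exactness of Gaussian quadrature gives $\|\Pi f\|_{L^2(J)}\le\sqrt\delta\,\|f\|_\infty$. Define $\mathcal Pf:=(1-\psi)\Pi f$ on the two end intervals, and $\mathcal Pf:=0$ elsewhere. The claims follow from the Cauchy–Schwarz inequality and reproduction of polynomials. ∎

**Proposition 4.2.** *If $\gamma>a+b$, there are rules with at most $\gamma\kappa$ nodes, bounded weights and error at most $C\kappa^{-m}$.*

*Proof.* Choose $\gamma'>a+b$ and $\delta$ with $\gamma'+D\delta<\gamma$, and put $n:=\lfloor\gamma'\kappa/2\rfloor$. Let $\Pi$ be trigonometric interpolation of period $2$ at $2n+1$ equispaced points, so that $\|\Pi f\|_2\le\sqrt2\|f\|_\infty$.

Write $\xi=\pi k+\xi'$ with an integer $|k|\le(a+b)\kappa/2$ and $|\xi'|\le\pi$. The periodic function $\psi we^{i\xi'\cdot}$ has bounded $C^m$ norm. By Jackson's theorem it is within $C\kappa^{-m}$ of a trigonometric polynomial of degree $n-|k|\ge c\kappa$. Hence $\|\psi\chi-\Pi(\psi\chi)\|_1\le C\kappa^{-m}$. Take $\mathcal Q\chi:=\mathcal K(\Pi(\psi\chi)+\mathcal P\chi)$. ∎

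Below the density $a+b$ we use the familiar fact that nonuniform sampling spreads out aliasing. The next lemma turns any exponential sum into a rule on a quadratically stretched grid. Put

$$a_\delta:=\frac{a+2\delta}{1-\delta},\qquad b_\delta:=\frac{b+2\delta}{1-\delta}.$$

**Lemma 4.3.** *Let $0<N\le\kappa$, and let $g$ be an exponential sum of length $n$ with $g(0)=1$. There is a rule $\mathcal Q$ with at most $n(\kappa/N+1)+D\delta\kappa+4$ nodes such that $W(\mathcal Q)\le C\Lambda(g)$ and*

$$\operatorname{err}(\mathcal Q)\le C\Bigg(\frac1\kappa+\frac{\Lambda(g)}{\kappa^m}+\frac1{\sqrt\kappa}\sum_{\substack{-b_\delta N\le l\le a_\delta N\\ l\ne0}}|g(l)|\sqrt{\frac N{|l|}}\Bigg). \tag{4.1}$$

*The constant $C$ does not depend on $N$ or $g$.*

*Proof.* Write $g(l)=\sum_jc_je^{-il\theta_j}$. Let $M:=\pi\kappa/N\ge\pi$ and $\phi(t):=t+\delta t^2/2$, and define

$$\mu(f):=\frac{2\pi}M\sum_{j=1}^nc_j\sum_{\substack{t\in I\\ M\phi(t)\in\theta_j+2\pi\mathbb Z}}\frac{f(t)}{\phi'(t)}.$$

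Each inner sum has at most $\kappa/N+1$ terms, and $|\mu(f)|\le C\Lambda(g)\|f\|_\infty$. Poisson summation in the variable $\phi(t)$ gives

$$\mu(f)=\sum_{l\in\mathbb Z}g(l)\int_If(t)e^{ilM\phi(t)}\,dt,\qquad f\in C_c^\infty(-1,1). \tag{4.2}$$

Fix a Schwartz function $\varrho$ whose Fourier transform is supported in $[-\delta,\delta]$ and equals $1$ near $0$. Put $\varrho_\kappa(t):=\kappa\varrho(\kappa t)$. For an interval $J\subset I$ let $\sigma_J:=\mathbf 1_J*\varrho_\kappa$ and

$$\mathcal S_J\chi:=\mu(\psi\sigma_J\chi e^{-i\kappa\cdot}).$$

We claim that, for $\chi=we^{i\xi\cdot}\in\mathcal A_\kappa$, this differs from $\int_J\psi\chi e^{-i\kappa t}dt$ by at most the right-hand side of (4.1).

Extend $w$ to a function supported in $[-2,2]$ with bounded $C^m$ norm, and put $\tilde w:=w*\varrho_\kappa$. Since the moments of $\varrho$ of positive order vanish, $\|w-\tilde w\|_\infty\le C\kappa^{-m}$. Replacing $w$ by $\tilde w$ therefore changes $\mathcal S_J\chi$ by at most $C\Lambda(g)\kappa^{-m}$. The function $A:=\sigma_J\tilde w$ has spectrum in $[-2\delta\kappa,2\delta\kappa]$, and

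$$\|A\|_\infty+\|A\|_1+\|A'\|_1\le C,\qquad\|A-\mathbf 1_Jw\|_1\le C/\kappa.$$

Apply (4.2) to $f:=\psi Ae^{i(\xi-\kappa)\cdot}$. The term $l=0$ is the desired integral up to $C/\kappa$.

For $l\ne0$, the phase $(\xi-\kappa)t+lM\phi(t)$ has second derivative $\delta lM$. Van der Corput's lemma [15, Chapter VIII] bounds the integral by

$$C(|l|M)^{-1/2}\big(\|\psi A\|_\infty+\|(\psi A)'\|_1\big).$$

For $-b_\delta N\le l\le a_\delta N$, this gives the sum in (4.1).

For the remaining $l$, note that $\xi-\kappa\in\pi\kappa[-a,b]$. Thus $Ae^{i(\xi-\kappa)t}$ is a superposition, of total mass at most $C\kappa$, of exponentials $e^{i\lambda t}$ with $\lambda\in\pi\kappa[-a-\delta,b+\delta]$. By the choice of $a_\delta$ and $b_\delta$, we have $|\lambda+lM\phi'|\ge c|l|M$ on $I$. After $m+2$ integrations by parts, these terms contribute at most

$$C\Lambda(g)\,\kappa\sum_{|l|M>\pi b_\delta\kappa}(|l|M)^{-m-2}\le C\Lambda(g)\kappa^{-m}.$$

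This proves the claim.

Since $\mathcal A_\kappa$ is closed under conjugation, the linear rule

$$(\mathcal Q\chi)(s):=e^{i\kappa s}\mathcal S_{[-1,s]}\chi+e^{-i\kappa s}\,\overline{\mathcal S_{[s,1]}\bar\chi}+(\mathcal K\mathcal P\chi)(s)$$

has the stated properties. ∎

**Proposition 4.4.** *There are rules with at most $\gamma\kappa$ nodes and the following properties.*

1. *For every $\gamma>0$: bounded weights and error at most $C\kappa^{-1/2}$.*
2. *For $\gamma>a$: bounded weights and error at most $C\kappa^{-1}$.*
3. *For $\gamma>2\sqrt{ab}$: error at most $C\big(\kappa^{-1}+\kappa^{-1/2-\vartheta(m-1/2)}\big)$, where $\vartheta=\vartheta(\gamma,\Gamma)>0$ does not depend on $m$.*

*Proof.* Choose $\gamma'>0$ and $\delta$ with $\gamma'+D\delta<\gamma$. For the first two assertions, apply Lemma 4.3 with $g\equiv1$, $n=1$ and $N=1/\gamma'$. The sum in (4.1) is then a constant. If $\gamma>a$, we can arrange $\gamma'>a_\delta$, and the sum is empty.

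For the third assertion, arrange $\gamma'>2\sqrt{a_\delta b_\delta}$. Take $g$ from Lemma 3.1 for the parameters $a_\delta,b_\delta,\gamma'$, with

$$N:=\frac{2m-1}{\nu_1+2\nu_2}\log\kappa,\qquad\vartheta:=\frac{\nu_1}{\nu_1+2\nu_2}.$$

The number of nodes is at most $\gamma'(\kappa+N)+D\delta\kappa+4\le\gamma\kappa$. The last two terms of (4.1) are at most $e^{\nu_2N}\kappa^{-m}$ and $CNe^{-\nu_1N}\kappa^{-1/2}$. Both are at most $C\kappa^{-1/2-\vartheta(m-1/2)}$. ∎

## 5 Analysis of the Minimal Error

In this section, we bound the error of an arbitrary rule from below and assemble the main theorem.

Let $\mathcal Q$ have $p=\lfloor\gamma\kappa\rfloor$ nodes, after adding nodes with zero weight if necessary. Write $\varepsilon:=\operatorname{err}(\mathcal Q)$ and

$$\mathcal Lf:=\tfrac12e^{-i\kappa}\big(\mathcal Q(fe^{i\kappa\cdot})\big)(1),\qquad g(k):=\mathcal L(e^{-i\pi k\cdot}).$$

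Then $g$ is an exponential sum of length $p$. We have $(\mathcal K(fe^{i\kappa\cdot}))(1)=e^{i\kappa}\int_If$, and $e^{i(\kappa-\pi k)\cdot}\in\mathcal A_\kappa$ for $-b\kappa\le k\le a\kappa$. Hence

$$\Big|\mathcal Lf-\frac12\int_If\Big|\le\varepsilon\|f\|_{C^m},\qquad|g(k)-\mathbf 1_0(k)|\le\varepsilon\quad(-b\kappa\le k\le a\kappa). \tag{5.1}$$

**Lemma 5.1.** *For every $\gamma>0$ we have $\varepsilon\ge c\kappa^{-m}$. If $\gamma<\min\{a,2\sqrt{ab}\}$, then $\varepsilon\ge c\kappa^{-1/2}$.*

*Proof.* Divide $I$ into $2p$ equal intervals. At least $p$ of them have no node in their interior. Placing a smooth bump of height $cp^{-m}$ in each gives $f$ with $\|f\|_{C^m}\le1$, $\mathcal Lf=0$ and $\int_If\ge cp^{-m}$. The first bound follows from (5.1).

For the second, Theorem 3.4 with $N=\kappa$ and (5.1) give $((a+b)\kappa+1)\varepsilon^2\ge\eta_0^2$. ∎

**Lemma 5.2.** *If $\gamma<a+b$, then $\varepsilon\ge c\kappa^{-1}$.*

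*Proof.* Let $n:=\lfloor(a+b)\kappa/2\rfloor$. Let $X$ be the space of polynomials $P(t)=\sum_{|k|\le n}P_ke^{i\pi kt}$ that vanish at all nodes. Then $\dim X\ge2n+1-p\ge c\kappa$.

The reproducing kernel of $X$ in $L^2(I,dt/2)$ has mean $\dim X$ on the diagonal. So there are $t_0\in I$ and $P\in X$ with $\sum|P_k|^2=1$ and $P(t_0)\ge\sqrt{\dim X}$. After division by $\sqrt{2n+1}$, we have $\sum|P_k|\le1$ and $P(t_0)\ge c$. Each $e^{i\pi k\cdot}$ lies in $\mathcal A_\kappa$ and $\mathcal QP=0$, so $\|\mathcal KP\|_\infty\le\varepsilon$.

Since $|P'|\le\pi n$, we have $\operatorname{Re}P\ge c/2$ on a subinterval of $I$ of length $c'/\kappa$. Choose a smooth $\varphi\ge0$, compactly supported inside it, with $\int\varphi=1$ and $\|\varphi''\|_1\le C\kappa^2$. The identity $(\mathcal KP)''+\kappa^2\mathcal KP=2i\kappa P$ gives

$$c\kappa\le\Big|2\kappa\int_IP\varphi\Big|=\Big|\int_I(\mathcal KP)(\varphi''+\kappa^2\varphi)\Big|\le C\kappa^2\varepsilon.\qquad∎$$

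The next lemma limits what can be gained from large weights.

**Lemma 5.3.** *If $\gamma<a$, then*

$$\varepsilon\ge c\kappa^{-1/2}\big(1+W(\mathcal Q)\big)^{-\gamma/(a-\gamma)}\qquad\text{and}\qquad\varepsilon\ge c\kappa^{-1/2-(\gamma/a)(m-1/2)}.$$

*Proof.* Let $n:=\lfloor a\kappa\rfloor+1$. We may assume $\varepsilon\le n^{-1/2}$. Let $W_*$ be the norm of $\mathcal L$ on the $2$-periodic trigonometric polynomials of degree less than $n$, with the uniform norm.

The matrix $\mathbf T:=(g(j-k))_{0\le j,k<n}$ has rank at most $p$. For a unitary matrix $\mathbf V$,

$$\operatorname{tr}(\mathbf{TV})=\mathcal L\Big(\sum_{j,k}V_{kj}e^{i\pi(k-j)\cdot}\Big),$$

and the argument of $\mathcal L$ has modulus at most $n$. Hence the trace norm of $\mathbf T$ is at most $nW_*$.

Form $\mathbf T_0$ by replacing the entries of $\mathbf T$ with $j\ge k$ by those of the identity. Then $\det\mathbf T_0=1$, and $\|\mathbf T-\mathbf T_0\|_F\le n\varepsilon$ by (5.1). The singular values $s_1\ge\dots\ge s_n$ of $\mathbf T_0$ therefore satisfy

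$$\sum_js_j\le nW_*+n^{3/2}\varepsilon\le n(1+W_*),\qquad\sum_{j>p}s_j^2\le n^2\varepsilon^2,$$

the latter by the Eckart–Young theorem. The arithmetic–geometric mean inequality gives

$$1=\prod_js_j\le\Big(\frac{n(1+W_*)}p\Big)^p\Big(\frac{n\varepsilon}{\sqrt{n-p}}\Big)^{n-p}.$$

Since $p/(n-p)\le\gamma/(a-\gamma)$, we obtain

$$\varepsilon\ge c\kappa^{-1/2}(1+W_*)^{-\gamma/(a-\gamma)}. \tag{5.2}$$

The first assertion follows from $W_*\le W(\mathcal Q)$. By (5.1), Bernstein's inequality and Lemma 5.1,

$$1+W_*\le2+\varepsilon(\pi n)^m\le C\varepsilon\kappa^m.$$

Inserting this in (5.2) and solving for $\varepsilon$ gives the second assertion. ∎

We can now state the main result.

**Theorem 5.4.** *Let $m\ge1$, $\Gamma\ge0$, $a=(\Gamma+2)/\pi$ and $b=\Gamma/\pi$. For fixed $\gamma>0$ and $\kappa\to\infty$, the following hold.*

1. *If $\gamma<\min\{a,2\sqrt{ab}\}$, then $E_\kappa(\gamma)\asymp\kappa^{-1/2}$.*

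2. *If $2\sqrt{ab}<\gamma<a$, which is possible exactly when $\Gamma<2/3$, there is $\vartheta=\vartheta(\gamma,\Gamma)>0$ such that*
$$c\kappa^{-\min\{1,\ \frac12+\frac\gamma a(m-\frac12)\}}\le E_\kappa(\gamma)\le C\kappa^{-\min\{1,\ \frac12+\vartheta(m-\frac12)\}}.$$
*In particular, $E_\kappa(\gamma)\asymp\kappa^{-1}$ if $m\ge(1+1/\vartheta)/2$.*

3. *If $a<\gamma<a+b$, then $E_\kappa(\gamma)\asymp\kappa^{-1}$.*

4. *If $\gamma>a+b$, then $E_\kappa(\gamma)\asymp\kappa^{-m}$.*

*The orders in cases 1, 3 and 4 are attained with bounded weights. Among rules with bounded weights, the best order is $\kappa^{-1/2}$ for every $\gamma<a$.*

*Proof.* The upper bounds are Propositions 4.2 and 4.4. Lemma 5.1 gives the lower bounds in cases 1 and 4, and Lemma 5.2 gives the one in case 3. The lower bound in case 2 combines Lemma 5.2 with the second inequality of Lemma 5.3. The first inequality of Lemma 5.3 gives the lower bound for bounded weights. ∎

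## 6 Conclusive Remarks

For the perturbation class of [1], we determined the optimal order of quadrature with bounded weights at every node density other than $a$ and $a+b$. When $\Gamma\ge2/3$, unrestricted weights give the same orders. When $\Gamma<2/3$, they lower the threshold for beating $\kappa^{-1/2}$ from $a$ to exactly $2\sqrt{ab}$. By Lemma 5.3, a gain of a power of $\kappa$ in that range requires weights that grow like a power of $\kappa$. The lower bounds $\kappa^{-1/2}$ and $\kappa^{-1}$ use only pure exponentials, so they already hold for sine networks with one hidden layer.

Three points remain open. We have not found the order at the transition values themselves. In case 2 of Theorem 5.4 our bounds need not match for small $m$; for $m=1$ they show that the rate lies strictly between $\kappa^{-1/2}$ and $\kappa^{-1}$. Finally, the proof of Theorem 3.4 uses compactness and gives no numerical value for $\eta_0$.
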